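# Sharp Iteration Counts for Projection and Contraction Methods on Random Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many iterations projection and contraction (PC) methods need on a random $n\times n$ transportation problem. The costs are independent and uniform or exponential, the supplies and demands are uniform on simplices, and the units balance the primal and dual variables. With probability tending to one, the extragradient method, the constant-step PC method and He's 1993 step-size rule come within $\varepsilon$ of the solution in $\tilde O(n^{5/2}\log(1/\varepsilon))$ iterations. His earlier "prime" rule needs only $\tilde O(n^{3/2}\log(1/\varepsilon))$. These bounds hold from every start no farther from the solution than the origin. Both exponents are attained from a suitable start for $\varepsilon\le n^{-4}$, and from the origin as $\varepsilon\to0$ for generic values of the step parameter. From the worst such start, the primal-dual hybrid gradient method with constant steps needs $\tilde\Omega(n^{13/8})$ iterations for $\varepsilon=1/n$, even with restarts. The proofs rest on the exact distribution of the optimal solution for exponential costs. We also show that the prime rule converges R-linearly on every solvable linear program.

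## 1. Introduction

A PC method solves a linear program by matrix-vector products and projections onto an orthant. He gave three step-size rules for the same search direction: the prime rule [10], a constant step [11], and a rule based on a Rayleigh quotient [12]. No rate was available for the prime rule, and the Rayleigh rule was introduced to obtain one without estimating the norm of the matrix. On random transportation problems, both adaptive rules outperformed Korpelevich's extragradient method [18], and the Rayleigh rule was the fastest. The theory in [12], however, gives that rule only the bound of the constant step. How much an adaptive step gains is still a live question, since solvers such as PDLP [2] use heuristic adaptive steps while their complexity theory [3] assumes constant ones.

We answer this question for a natural random transportation model. The Rayleigh rule has the same exponent $5/2$ as the constant-step methods. The prime rule has exponent $3/2$. It differs from the Rayleigh rule chiefly by ignoring the components of the search direction that the projection discards, and this is worth a factor of about $n$.

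The closest complexity results concern the restarted primal-dual hybrid gradient method (PDHG). Hinder [15] treats totally unimodular programs, with a bound linear in the magnitude of the integer data. For transportation problems, Lu and Yang [19] prove an iteration bound of order $n^{3.5}\Delta+n^{1.5}\log(1/\varepsilon)$, where $\Delta$ measures the precision of the data. Xiong [24] gives polynomial bounds with high probability for dense random matrices with planted solutions. Cole et al. [5] obtain polynomial bounds for totally unimodular matrices by combining gradient steps with variable fixing. We know of no earlier matching bounds for these first-order methods on random transportation problems, and no proof of a polynomial gain from adaptivity there.

The probabilistic part may be of separate interest. Conditioning on an optimal basis is a known technique [7], and the limiting random assignment problem is well understood [1]. Here we describe the entire primal-dual solution for every finite $n$. The optimal basis turns out to be a uniform spanning tree of a random Ferrers graph. Its spectral gap has the exponent $-3/2$ familiar from uniform random trees (compare [6]).

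Section 2 gives the background and the model. Section 3 compares the step-size rules on general linear programs. Section 4 studies the optimal basis, and Section 5 proves the main theorem. Section 6 treats restarted PDHG, and Section 7 concludes.

The norm $\|\cdot\|$ is Euclidean, $P_\Omega$ is the projection onto $\Omega$, and $\ell=\log n$. We write $X\lesssim Y$ for $X\le CY$ and $X\preceq Y$ for $X\le C\ell^CY$, where $C$ is a constant. "With high probability" means with probability tending to one as $n\to\infty$.

## 2. Theoretical Background

Consider a solvable linear program

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{1}$$

Put $u=(x,y)$, $\Omega=\{u: x\ge0\}$ and

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad F(u)=\begin{pmatrix}s\\z\end{pmatrix}=\begin{pmatrix}c-A^Ty\\Ax-b\end{pmatrix}.$$

Since $M$ is skew-symmetric,

$$F(v)^T(v-w)=F(w)^T(v-w). \tag{2}$$

For $u\in\Omega$ and $0<\beta\le1$, define

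$$\tilde u=P_\Omega[u-\beta F(u)],\qquad e=u-\tilde u,\qquad g=F(\tilde u)=F(u)+M^Te. \tag{3}$$

The vector $m=F(u)-e/\beta$ is nonnegative, has zero $y$-part and satisfies $m^T\tilde u=0$. The primal-dual solution set $\Omega^*$ is the zero set of $e$.

For $\beta=1$ we have $e=(\min\{x,s\},z)$. Following [10], put

$$\varphi=e^TF(u)=e^Tg=\sum_j s_j\min\{x_j,s_j\}+\|z\|^2=\|e\|^2+m^Tu. \tag{4}$$

The $j$-th summand is at least $e_j^2$. Obtain $g_B$ from $g$ by setting to zero the entries with $x_j=0$ and $g_j\ge0$, and let $G=\|g_B\|^2$. These entries have $e_j\le0$, so $\varphi\le e^Tg_B\le\sqrt{\varphi G}$. Hence

$$\|e\|^2\le\varphi\le G. \tag{5}$$

**The random model.** Let $A$ be the vertex-edge incidence matrix of $K_{n,n}$. We call its vertices rows and columns. The supplies and the demands, which together form $b$, are two independent uniform points of $\{v\in R^n_+:\sum v_i=n\}$. Independently of them, the costs $c_{ij}$ are independent and are either all uniform on $(0,n)$ or all exponential with mean $n$. In these units the optimal flows and dual variables are at most polylogarithmic.

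The eigenvalues of $AA^T$ are $2n$, $n$ and a simple zero. All our algorithms change $y$ by vectors in the range of $A$, so we restrict $y$ to this range. Almost surely there is then a unique solution $u^*$, and it is nondegenerate. The support of $x^*$ is a spanning tree $T$. Write $F(u^*)=(s^*,0)$, let $\sigma$ be the least singular value of the column submatrix $A_T$, and put

$$\mathcal B=\{u\in\Omega:\|u-u^*\|\le\|u^*\|\}.$$

This set contains the origin. Call a vertex $v$ *heavy* if $b_v\ge1/2$.

**Lemma 1.** *The following hold with high probability.*

i) *We have $\max b_v\le2\ell$ and $0<c_{ij}\le n^2$. At least half of the rows and half of the columns are heavy. Some column has $b_j\le\ell/n$.*

ii) *For all $\lambda\ge\ell^2$, the set $E_\lambda=\{ij:c_{ij}\le\lambda\}$ satisfies $\|A_{E_\lambda}\|^2\lesssim\lambda$.*

iii) *If $R$ is a nonempty set of rows and $S$ is a set of at most $n/4$ columns, then some edge of cost at most $16\ell(|R|+|S|)/|R|$ joins $R$ to a heavy column outside $S$. The same holds with rows and columns exchanged.*

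*Proof.* Part i) follows by writing the margins as normalized exponential variables. By Chernoff's bound at dyadic values of $\lambda$, all degrees in $E_\lambda$ are $O(\lambda)$. The squared norm in ii) is at most twice the largest degree. In iii), given the margins, a fixed pair $R,S$ fails with probability at most $n^{-4(|R|+|S|)}$, so a union bound applies. ∎

## 3. The Algorithms and Their Relations

Each algorithm computes (3) and sets

$$u^+=P_\Omega[u-tg]. \tag{6}$$

With $L=1+\|A\|^2$, the four rules are as follows.

| Rule | $\beta$ | $t$ | Range of $\gamma$ |
|---|---|---|---|
| prime [10] | $1$ | $\gamma\varphi/G$ | $[1,2)$ |
| constant [11] | $1$ | $\gamma/L$ | $(0,2)$ |
| Rayleigh [12] | $1$ | $\gamma\lVert e\rVert^2/(\lVert e\rVert^2+\lVert Me\rVert^2)$ | $(0,2)$ |
| extragradient [18] | $\gamma/\sqrt L$ | $\gamma/\sqrt L$ | $(0,1)$ |

The parameter $\gamma$ is fixed during a run. It lies in a fixed compact subset of its range, on which our constants may depend. The prime rule as stated in [12] has $\gamma=1$.

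We call the sum of the steps $t$ over some iterations their *time*. A point $w\in\Omega$ is *$\delta$-stationary* if $F(w)^T(w-v)\le\delta^2+\delta\|w-v\|$ for all $v\in\Omega$.

Put $d=u-u^+$ and $\nu=tg-d$. Then $\nu$ is nonnegative, has zero $y$-part and satisfies $\nu^Tu^+=0$. The next lemma is the usual contraction estimate [12, 13, 21], with two terms retained that are normally dropped.

**Lemma 2.** *Let $\Theta=\|d\|^2+2tg^T(u^+-\tilde u)$. For every $w\in\Omega$,*

$$\|u-w\|^2-\|u^+-w\|^2=\Theta+2tF(w)^T(\tilde u-w)+2\nu^Tw. \tag{7}$$

*All four rules satisfy $t\le2$ and $\Theta\gtrsim\|d\|^2+t\|e\|^2$. Moreover:*

i) *for the prime rule, $\Theta\gtrsim t\varphi$ and $u$ is $\sqrt\varphi$-stationary;*

ii) *for the other rules, $t\gtrsim1/L$ and $u^+$ is $\delta$-stationary with $\delta^2\lesssim L\Theta$.*

*Proof.* The left side of (7) equals $\|d\|^2+2(tg-\nu)^T(u^+-w)$. Now use (2).

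For the prime rule, (5) gives $t\le\gamma$. Also

$$\Theta=\|d\|^2+2t\varphi-2tg_B^Td\ge2t\varphi-t^2G=(2-\gamma)t\varphi,$$

and $\|d\|^2\le t^2G=\gamma t\varphi$. Stationarity follows from $F(u)=e+m$ and (4).

For the other rules put $h=e/\beta-Me$, so that $g=m+h$. Then

$$\Theta=\|d-th\|^2+2(t/\beta)\|e\|^2-t^2\|h\|^2+2t\,m^Tu^+.$$

Each of these rules has $t\le2$, $t\beta\gtrsim1/L$ and $t^2\|h\|^2\le\bar\gamma(t/\beta)\|e\|^2$ for a constant $\bar\gamma<2$. Therefore

$$\Theta\gtrsim\|d\|^2+(t/\beta)\|e\|^2+t\,m^Tu^+.$$

Finally, $F(u^+)=m+(e/\beta-Md)$, and both $m^Tu^+$ and $\|e/\beta-Md\|^2$ are $O(L\Theta)$. ∎

In particular, the distance to any solution never increases.

The prime step can be arbitrarily short. We show that a short step makes progress of another kind. The product used below is modelled on Radzik's analysis of Newton's method for fractional optimization [22].

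**Lemma 3.** *Consider a prime step. Let $E$ be a set of columns of $A$ such that, at both $u$ and $u^+$, every $j\notin E$ has $x_j=0$, $s_j\ge0$ and $g_j\ge0$. Put $a=\max\{1,\|A_E\|\}$. If $t\le1/(400a^2)$, then $\varphi^+G^+\le\varphi G/2$.*

*Proof.* Deleting the columns outside $E$ changes neither the step nor these quantities, so we may assume $\|M\|\le a$. Put $\theta=a\sqrt t\le1/20$. Let $S$ be the set of coordinates on which $u^+=u-tg$, and write $\|g_S\|^2=\xi G$, where $0\le\xi\le1$.

Outside $S$ we have $x_j^+=0$ and $g_j>0$. For fixed $x$ the map $g\mapsto g_B$ is nonexpansive, and $\|g^+-g\|\le a(1+a)\|d\|\le2\theta^2\sqrt G$. Thus

$$\sqrt{G^+}\le(\sqrt\xi+2\theta^2)\sqrt G.$$

Next regard the sum in (4) as a function $\varphi(x,F)$. Let $\hat s$ equal $s_j$ on the coordinates with $x_j<s_j$, and zero on all other coordinates of $u$. Then $\|g-\hat s\|\le(1+a)\|e\|\le2a\sqrt\varphi$. Replace $x$ by $x^+$ while keeping $F$ fixed. A term with $j\in S$ and $x_j<s_j$ changes by at most $-tg_js_j$, and no other term increases. Hence

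$$\varphi(x^+,F)\le\varphi-tg_S^T\hat s_S\le\varphi-t\xi G+2at\sqrt{\varphi G}\le(1-\xi+3\theta)\varphi.$$

Each function $s_j\mapsto(s_j\min\{x_j,s_j\})^{1/2}$ is 1-Lipschitz, and $\|F(u^+)-F(u)\|\le a\|d\|\le2\theta\sqrt\varphi$. It follows that

$$\sqrt{\frac{\varphi^+G^+}{\varphi G}}\le(\sqrt\xi+2\theta^2)\big(\sqrt{1-\xi+3\theta}+2\theta\big)\le\frac{1+3\theta}2+2\theta+3\theta^2<\frac1{\sqrt2}.\qquad∎$$

**Theorem 1.** *For every solvable program (1) and every $u^0\in\Omega$, the prime rule converges R-linearly to a solution.*

*Proof.* Constants in this proof may depend on the run. The iterates are bounded and $t\varphi=\gamma\varphi^2/G\to0$. So $e\to0$, and by Fejér monotonicity the iterates converge to a solution $u^\infty$. Robinson's theorem on polyhedral multifunctions [23] gives $\operatorname{dist}(u,\Omega^*)\le C\|e(u)\|$ on bounded sets. Thus

$$\|u^k-u^\infty\|\le2\operatorname{dist}(u^k,\Omega^*)\lesssim\|e^k\|.$$

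If $\sum t_k<\infty$, Lemma 3 eventually applies at every step, with $E$ the set of all columns. By (5), $\|e^k\|$ then tends to zero geometrically.

If $\sum t_k=\infty$, each $x_j$ with $s_j^\infty>0$ eventually becomes zero and is omitted from $g_B$ from then on. All other entries of $F(u^\infty)$ vanish. Hence $G_k\lesssim\|u^k-u^\infty\|^2\lesssim\varphi_k$, so $t_k$ is bounded below. Lemma 2 and the error bound now give linear convergence. ∎

## 4. The Optimal Basis of a Random Transportation Problem

Define *prices* by $\pi_i=y_i^*$ for rows and $\pi_j=-y_j^*$ for columns. Let $\mathcal H$ be the bipartite graph with edges $\{ij:\pi_i>\pi_j\}$. List the $2n$ vertices by increasing price. For the $k$-th gap in this list, let $r_k$ be the number of rows above it and $l_k$ the number of columns below it.

**Theorem 2.** *For exponential costs and every $n$, the solution has the following distribution.*

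i) *The order of the vertices is uniform among the orders that begin with a column and end with a row.*

ii) *Given the order, the gaps are independent exponential variables with means $n/(r_kl_k)$.*

iii) *Given the prices, $T$ is a uniform spanning tree of $\mathcal H$.*

iv) *Given the prices and $T$, the variables $c_{ij}-(\pi_i-\pi_j)_+$, $ij\notin T$, are independent exponentials with mean $n$. Independently of them, $x_T^*$ is uniform on the simplex of total mass $n$.*

*Proof.* Almost surely exactly one spanning tree is both primal and dual feasible. Fix a tree $T$. The map $x_T\mapsto A_Tx_T$ is a bijection from the integer vectors onto the integer points of the range of $A$, and it preserves total mass. Its Jacobian is therefore the same for all trees. It maps nonnegative flows to nonnegative margins, where the density of $b$ is constant. So all trees have the same probability of primal feasibility, and conditionally on this event $x_T$ is uniform. The event and $x_T$ are independent of the costs.

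The equations $c_{ij}=\pi_i-\pi_j$, $ij\in T$, are a unimodular change of variables once one price is fixed. The tree costs are positive exactly when $T\subset\mathcal H$. Dual feasibility says that $c_{ij}\ge(\pi_i-\pi_j)_+$ off $T$. This proves iv). Integrating out the other costs shows that $(T,\pi)$ has density proportional to

$$\mathbf 1\{T\subset\mathcal H\}\exp\Big(-\frac1n\sum_{i,j}(\pi_i-\pi_j)_+\Big).$$

The $k$-th gap occurs $r_kl_k$ times in the sum, which proves ii) and iii).

The graph $\mathcal H$ is connected exactly when the lowest vertex is a column $j_0$ and the highest is a row $i_0$. Call these two vertices *extreme*. The number of spanning trees is the product of the degrees of the other vertices [8]. We need a bijective proof, of Joyal's type [16] (see also [4]).

Let $f$ map each non-extreme vertex to one of its neighbours. Mark the highest row on each cycle of $f$, and list the marked rows as $i_1,\dots,i_p$ by decreasing price. Replace each arc $i_k\to f(i_k)$ by $i_{k-1}\to f(i_k)$, and add $i_p\to j_0$. Neighbourhoods are nested, so the result is a spanning tree of $\mathcal H$. Its path from $i_0$ to $j_0$, the *spine*, runs through the opened cycles.

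To invert the construction, take $i_k$ to be the highest row after $i_{k-1}$ on the spine and close each segment into a cycle. This is possible because the first column of a segment is adjacent to the next row, and hence to the highest row of that segment.

An admissible order therefore has weight $\prod_{v\ne i_0,j_0}\deg v\big/\prod_kr_kl_k$. The vertex just above gap $k$ has degree $l_k$ if it is a row and $r_k$ if it is a column. After cancellation, the non-extreme rows leave $1/n!$, the non-extreme columns leave $1/(n-1)!$, and the last gap leaves $1/n$. The weight is $1/(n!)^2$ for every order, which proves i). ∎

For $ij\in T$, let $k_{ij}$ be the number of vertices in the smaller component of $T-ij$.

**Theorem 3.** *For either cost distribution, the following hold with high probability.*

i) *$\|y^*\|_\infty\preceq1$, $\|A_T\|\preceq1$ and $\sqrt{n/2}\le\|u^*\|\preceq\sqrt n$.*

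ii) *The diameter of $T$ is $\preceq\sqrt n$, all but $o(n^2)$ pairs of vertices have distance $\succeq\sqrt n$ in $T$, and $\sum_T\sqrt{k_{ij}}\preceq n$.*

iii) *$n^{-3/2}\preceq\sigma^2\preceq n^{-3/2}$.*

iv) *$x^*_{ij}\succeq\sqrt{k_{ij}}/n$ on $T$, and $s^*_{ij}\succeq1/n$ off $T$.*

v) *Some edge off $T$ has $s^*_{ij}\le\ell/n$ and closes a cycle of length $\succeq\sqrt n$ whose tree edges all carry flow $\succeq n^{-1/2}$.*

*Proof.* First let the costs be exponential.

*The order.* By Theorem 2, the degree in $\mathcal H$ of a non-extreme vertex is uniform on $\{1,\dots,n\}$. So $\sum_v1/\deg v\le\ell^2$ with high probability. Also, with high probability the lower half of the order contains at least $n/3$ columns, and then the upper half contains at least $n/3$ rows. Fix an order with these properties.

Since $\max\{r_k,l_k\}\ge n/3$, the expected range of the prices is at most

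$$3\sum_k\Big(\frac1{r_k}+\frac1{l_k}\Big)\lesssim\ell+\sum_v\frac1{\deg v}\lesssim\ell^2.$$

The prices sum to zero, so Markov's inequality gives $\|y^*\|_\infty\preceq1$. The tree costs are then $\preceq1$, and Lemma 1 gives the other upper bounds in i). The lower bound holds because $x^*$ has mass $n$ on $2n-1$ edges.

*Orbits.* Generate $T$ from a map $f$ whose values are independent uniform neighbours. An orbit of $f$ follows simple random walk $X$ on $\mathcal H$ until it repeats or reaches an extreme vertex. The neighbours of any vertex are the vertices of largest degree on the other side. So the average of $1/\deg$ over them is at most $\ell^2/n$, and

$$\Pr(X_k=w\mid X_0=v)\le\ell^2/n\qquad(k\ge2). \tag{8}$$

For a uniform starting vertex, this bound holds for all $k\ge0$.

We claim that for any $p\le2n$ starting vertices and a large constant $C$,

$$\Pr\big(\text{the union of their orbits has more than }C\sqrt{n(p+\ell)}\text{ vertices}\big)\le n^{-3}. \tag{9}$$

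Call the highest $\lceil n/3\rceil$ rows and the lowest $\lceil n/3\rceil$ columns the *core*. They span a complete bipartite subgraph of $\mathcal H$. Explore the orbits in turn, drawing $f(v)$ when $v$ is first visited. Each draw lands in the core with conditional probability at least $1/3$. Except for the last draw of each orbit, each draw produces a new vertex, from which the next draw is made.

Suppose there are at least $N=\lfloor C\sqrt{n(p+\ell)}\rfloor-2$ draws. Outside an event of probability $e^{-\Omega(N)}$, at least $N/4$ of them land in the core, so at least $N/10$ are made from one side of the core, and at least $N/40$ of those land in its other side. For each side, draws of this last kind form an independent uniform sequence on a set of at most $n$ elements. One of the two sequences must thus have at most $p$ repetitions among its first $N'=\lfloor N/40\rfloor$ terms. The first half of these terms then takes at least $N'/4$ values. Each later term repeats one of them with probability at least $N'/(4n)$. Since $N'^2/n$ is a large multiple of $p+\ell$, Chernoff's bound proves (9).

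*Proof of ii).* By (9), with high probability all orbits have length at most $N_0=O(\sqrt{n\ell})$. By (8), a given vertex is cyclic with probability at most $n^{-3}+N_0\ell^2/n$. So the spine has length $\preceq\sqrt n$ with high probability, and the diameter bound follows.

Let $m_v$ count the vertices whose orbits contain $v$. If $m_v\ge k$, the orbits of $\lceil2n/k\rceil$ random vertices contain $v$ with probability at least $1/2$. By (9), the expected number of such $v$ is $\preceq n/\sqrt k$. Summing over dyadic $k$ gives $\sum_v\sqrt{m_v}\preceq n$ with high probability. An edge $v\to f(v)$ off the spine cuts off $m_v$ vertices, and each spine edge contributes at most $\sqrt n$ to $\sum\sqrt{k_{ij}}$. Hence $\sum\sqrt{k_{ij}}\preceq n$.

Put $h=\lfloor\sqrt n/\ell^3\rfloor$ and take two random vertices. By (8) and (9), with probability $1-O(hN_0\ell^2/n)=1-o(1)$ the first $h+1$ points of their orbits are distinct, non-cyclic and non-extreme. These are then disjoint initial segments of their tree paths to $j_0$, so their distance exceeds $h$. Markov's inequality completes ii).

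*Proof of iii).* After changing signs at the columns, $\sigma^2$ is the least positive Laplacian eigenvalue of $T$. A function with mean zero has squared maximum at most $\operatorname{diam}T$ times its Dirichlet energy. Thus $\sigma^{-2}\le2n\operatorname{diam}T\preceq n^{3/2}$.

The sum of all pairwise distances is $\sum k_{ij}(2n-k_{ij})$, so $\sum k_{ij}\succeq n^{3/2}$. Hölder's inequality gives

$$\sum k_{ij}^2\ge\Big(\sum k_{ij}\Big)^3\Big/\Big(\sum\sqrt{k_{ij}}\Big)^2\succeq n^{5/2}.$$

Root $T$ at a centroid, and let $\psi_w(v)$ count the edges common to the root paths of $v$ and $w$. Since $\sum_{v,w}\psi_w(v)=\sum k_{ij}^2$, some $w$ has $\sum_v\psi_w(v)\succeq n^{3/2}$. This function vanishes on at least half of the vertices, so its squared distance from the constants is $\succeq n^2$. Its energy is at most $\operatorname{diam}T$. Hence $\sigma^2\preceq n^{-3/2}$.

*Proof of iv) and v).* Given $T$, each tree flow has density at most $2$. Each reduced cost off $T$ dominates an exponential with mean $n$. Union bounds and ii) give iv). At least $n^2/10$ core edges join vertices at distance greater than $h$ in $T$. Their reduced costs are independent exponentials with mean $n$, so with high probability the least is at most $\ell/n$. The flows are independent of this choice, and a union bound over its cycle gives v).

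*Uniform costs.* Take a polylogarithmic $\lambda$ that exceeds our bound on the range of the prices by at least one. The squared Hellinger distance between the two laws of $\min\{c_{ij},\lambda\}$ is $O(\lambda^3/n^3)$. So all $n^2$ truncated costs can be coupled to agree with high probability. The two instances then have the same solution and the same reduced costs below one. ∎

From now on, fix an instance with $n$ large that satisfies Lemma 1 and Theorem 3.

**Lemma 4.** *Let $u\in\Omega$, and let $\nu\ge0$ have zero $y$-part. Put $\rho=\|F(u)-\nu\|$ and $\Gamma=s^{*T}x+\nu^Tu^*$. If $\rho\le1$, then*

$$\|u-u^*\|\preceq n^{3/4}(\rho+\sqrt\Gamma)+n\Gamma. \tag{10}$$

*Proof.* Write $x-x^*=v+w$, where $v$ is supported on $T$ and $Av=z$. Then $\|v\|\le\rho/\sigma$. The vector $w$ is the sum of the signed fundamental cycles with weights $x_{ij}$, $ij\notin T$. By Theorem 3, $\|w\|_1\preceq n^{3/2}\Gamma$. Also $\|x-x^*\|_\infty\le2\ell+1$. Therefore

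$$\|x-x^*\|^2\le\|x-x^*\|\rho/\sigma+(2\ell+1)\|w\|_1,$$

which bounds the primal error as required.

The vector $A_T^T(y^*-y)$ is within $\rho$ of $\nu_T$. The unit vector of a tree edge is the image under $A_T^T$ of a $\pm1$ vector on the smaller side of its cut. So

$$\|y-y^*\|\le\rho/\sigma+\sum_T\nu_{ij}\sqrt{k_{ij}}\preceq n^{3/4}\rho+n\Gamma.\qquad∎$$

For $\beta=1$ and $u\in\mathcal B$, apply (10) to $\tilde u$ and $m$. Here $\rho\le2\sqrt n\|e\|$ and

$$\Gamma=(\tilde u-u^*)^T(F(\tilde u)-m)\le\rho\|\tilde u-u^*\|.$$

This gives $\|u-u^*\|\le n^2\|e\|^{1/2}$ if $\|e\|\le1/n$, and that inequality is trivial otherwise. By (5),

$$(\|u-u^*\|/n^2)^8\le\varphi G\le n^{O(1)}\qquad(u\in\mathcal B). \tag{11}$$

We also need to know that expensive edges are inactive. For $\beta=1$, put

$$\omega(u)=\max_{ij}(y_i+y_j)+2\|z\|_\infty.$$

Both $s_{ij}$ and $g_{ij}=s_{ij}+z_i+z_j$ are at least $c_{ij}-\omega(u)$. The next proof extends to approximate solutions the expansion argument used to bound optimal dual variables in [9].

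**Lemma 5.** *There is a $\Lambda$ with $\ell^2\le\Lambda\preceq1$ such that $\omega(u)\le\Lambda(1+\varphi(u))$ on $\mathcal B$.*

*Proof.* Since $\|z\|^2\le\varphi$, it suffices by symmetry to bound $y_i$ from above for the rows. As $\|y\|\preceq\sqrt n$, we may assume $\varphi\le n/100$. Put $\mu=800\ell^2(1+\varphi)$. For a level $\theta$, let $R$ and $R'$ be the sets of rows with $y_i\ge\theta$ and $y_i\ge\theta-2\mu$, respectively. Let $S$ be the set of heavy columns with $y_j\le\mu-\theta$.

The flow into $S$ is at least $|S|/4-\varphi$. The flow out of $R'$ is at most $3\ell|R'|+\varphi$. An edge from any other row to $S$ has $s_{ij}\ge\mu>\sqrt\varphi$, and hence $e_{ij}=x_{ij}$. By (4), such edges carry at most $\varphi/\mu$ in total. Thus $|S|\le12(\ell|R'|+\varphi)$.

Suppose that $1\le|R|\le n/(200\ell)$ and $|R'|\le2|R|$. Then $|S|\le n/4$. Lemma 1 supplies an edge of cost at most $\mu/2$ from $R$ to a heavy column outside $S$. It has $s_{ij}<-\mu/2<-\sqrt\varphi$, contrary to (4).

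So, starting from $\theta=\max y_i$, each decrease of $\theta$ by $2\mu$ at least doubles $|R|$ until $|R|>n/(200\ell)$. This takes $O(\ell)$ decreases. At the end $\theta\preceq1$, because $\|y\|\preceq\sqrt n$. ∎

## 5. Convergence Results

Let $D_k=\|u^k-u^*\|$, and let $K(u^0,\varepsilon)$ be the first $k$ with $D_k\le\varepsilon$. Put $\alpha=3/2$ for the prime rule and $\alpha=5/2$ for the other three rules.

**Theorem 4.** *In the model of Section 2, the following hold with high probability for each of the four rules.*

i) *For all $u^0\in\mathcal B$ and $0<\varepsilon\le1/2$,*
$$K(u^0,\varepsilon)\preceq n^\alpha\log(1/\varepsilon).$$

ii) *For some $u^0\in\mathcal B$ and all $0<\varepsilon\le n^{-4}$,*
$$K(u^0,\varepsilon)\succeq n^\alpha\log(1/\varepsilon).$$

iii) *For all $\gamma$ outside a countable set depending on the instance,*
$$\liminf_{\varepsilon\to0}\frac{K(0,\varepsilon)}{\log(1/\varepsilon)}\succeq n^\alpha.$$

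*Proof.* We first bound the time needed, then convert time into iterations, and finally prove the lower bounds. Write $\tau_k=\sum_{j<k}t_j$.

**Step 1. One unit of time.** Suppose $u^k\in\mathcal B$ is $\delta$-stationary. Let $l$ be the first index with $\tau:=\tau_l-\tau_k\ge1$, so that $\tau\le3$. Put $\Delta=D_k^2-D_l^2$. We claim that

$$D_k^2\preceq n^{3/2}(\delta^2+\Delta). \tag{12}$$

Let $\rho=\max_{k\le j\le l}\|u^j-u^k\|$. Lemma 2 gives $\sum t_j\|e^j\|\lesssim\sqrt\Delta$, with sums over $k\le j<l$. Summing (7) with $w=u^k$ gives $\rho^2\lesssim\delta^2+\delta\rho+\delta\sqrt\Delta$. So $\rho\lesssim\delta+\sqrt\Delta$. If $\rho>1$, then (12) follows from $D_k^2\preceq n$.

Otherwise put $\bar u=\sum t_j\tilde u^j/\tau$ and $\bar\nu=\sum\nu^j/\tau$. Then

$$\|\bar u-u^k\|\lesssim\delta+\sqrt\Delta,\qquad F(\bar u)-\bar\nu=(u^k-u^l)/\tau.$$

By (7) with $w=u^*$, we have $s^{*T}\bar x+\bar\nu^Tu^*\le\Delta/2$. Lemma 4 yields $D_k\preceq n^{3/4}(\delta+\sqrt\Delta)+n\Delta$. Since $D_k\preceq\sqrt n$, this implies (12).

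**Step 2. Consequences of (12).** For the three rules other than the prime rule, choose $N$ with $n\le N\lesssim n$ so that any $N$ iterations take time at least one. Let $\Delta$ be the decrease of $D^2$ over $2N$ consecutive iterations. One of the first $N$ has $\Theta\le\Delta/n$, and so produces a $\delta$-stationary point with $\delta^2\lesssim\Delta$. By (12), the final value of $D^2$ is $\preceq n^{3/2}\Delta$. Repetition proves i) for these rules.

For the prime rule, consider consecutive iterations taking time at least four, with total decrease $\Delta$. Among those that begin in the first unit of time, one has $\varphi\lesssim\Delta$. Again the final value of $D^2$ is $\preceq n^{3/2}\Delta$. Hence

$$D_k>\varepsilon\quad\Longrightarrow\quad\tau_k\preceq n^{3/2}\log(1/\varepsilon). \tag{13}$$

**Step 3. Near the solution.** If $\|u-u^*\|\le n^{-3}$, then $F(u)$ and $g$ are within $O(n^{-2})$ of $F(u^*)$. By Theorem 3, the tree flows stay positive in both projections, while $s_{ij},g_{ij}\succeq1/n$ off $T$. Therefore the set

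$$U=\{u\in\Omega:\|u-u^*\|\le n^{-3},\ x_{ij}=0\text{ off }T\}$$

is invariant. A step with $t\gtrsim1/n$ from distance at most $n^{-3}$ enters $U$.

Let $A_Tv_j=\sigma_jw_j$ be a singular value decomposition with $\sigma_1=\sigma$. On $U$ use the coordinates

$$\zeta_j=v_j^T(x-x^*)_T+\mathrm i\,w_j^T(y-y^*).$$

Then $D^2=\sum|\zeta_j|^2$, and (6) becomes

$$\zeta_j^+=(1-t\beta\sigma_j^2-\mathrm it\sigma_j)\zeta_j. \tag{14}$$

On $U$ the prime rule has $\varphi=\|e\|^2$ and $G\le(1+\|A_T\|^2)\|e\|^2$. Its steps there satisfy $t\succeq1$.

**Step 4. Counting prime iterations.** While $D>n^{-3}$, divide the iterations into blocks of length $\lceil C\ell\rceil$. By (11), we can choose $C$ so that $\varphi G$ cannot halve at every step of a block.

Call a block *quiet* if it decreases $D^2$ by at most $1/(\Lambda\ell^4)$. The number of other blocks is $\preceq n$. A block with decrease $\Delta$ has path length $\sum\|d\|\lesssim\sqrt{\ell\Delta}$, which is $O(\ell^{-3/2})$ for a quiet block.

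Call the numbers $100\Lambda2^i$, $i\ge0$, *levels*. For a level $\lambda$, let $J_\lambda$ be the largest flow on an edge of cost greater than $\lambda$, or zero if there is no such edge. Define

$$\Psi=\sum_\lambda\big(J_\lambda+\mathbf1\{J_\lambda>0\}\big).$$

Only $O(\ell)$ terms can be nonzero. The initial value of $\Psi$, and its total increase over the blocks that are not quiet, are $\preceq n$.

At the start of a quiet block, let $\lambda$ be the least level with $J_\lambda=0$ and $\omega\le\lambda/8$. As long as $x$ is supported on $E_\lambda$, Lemma 1 and the bound on the path length show that $\omega$ changes by at most $\lambda/100$. Hence

$$s_{ij},\,g_{ij}\ge\lambda/4\quad\text{whenever }c_{ij}>\lambda/2. \tag{15}$$

By induction, $x$ remains supported on $E_\lambda$ and (15) holds throughout the block. Lemma 3 with $E=E_\lambda$ now shows that some step has $t\gtrsim1/\lambda$.

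At that step $\varphi\lesssim\lambda/(\Lambda\ell^4)$, because the block is quiet. So $\omega\le\lambda/50$ by Lemma 5. At the start of the block we therefore had $\omega\le\lambda/16$. By the minimality of $\lambda$, there are two cases.

(a) $\lambda=100\Lambda$. Then $\Psi$ remains zero, and the block takes time $\succeq1$.

(b) $\lambda/2$ is a level and $J_{\lambda/2}>0$ initially. By (15), $J_{\lambda/2}$ either vanishes or decreases by a positive constant. The higher terms of $\Psi$ stay zero. The lower indicators were already one, so the lower terms increase by at most $O(\ell^{-1/2})$ in total. Thus $\Psi$ decreases by a positive constant.

The number of blocks of type (b) is consequently $\preceq n$. It follows that $k\preceq n+\tau_k$ while $D_k>n^{-3}$.

Once $D\le n^{-3}$, apply Lemma 3 with all columns. By (11), within $O(\log(n/\varepsilon))$ iterations either $D\le\varepsilon$ or a step with $t\gtrsim1/n$ occurs. Such a step enters $U$, after which $t\succeq1$. Together with (13), this proves i).

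**Step 5. Lower bounds.** Let $u^0\in U$ have $\zeta_1^0\ne0$. By (14),

$$D_k\ge|\zeta_1^0|\exp(-2\beta\sigma^2\tau_k). \tag{16}$$

For the prime rule $\beta\tau_k\le2k$. For the constant and extragradient rules $\beta\tau_k\lesssim k/n$. We show that the Rayleigh rule also satisfies

$$\tau_k\lesssim k/n\quad\text{whenever}\quad\sigma^2\tau_k\ge1+2\log(D_0/|\zeta_1^0|). \tag{17}$$

Write $\tau=\tau_k$, and let the following sums run over the first $k$ iterations. By (16), $\log(D_0^2/D_k^2)\le5\sigma^2\tau$. Lemma 2 then gives

$$\sum t\|e\|^2/D^2\lesssim\sigma^2\tau. \tag{18}$$

Put $W=\sum_j\operatorname{Im}(\zeta_j^2)/(2\sigma_j)$, so that $|W|\le D^2/(2\sigma)$. Since $\|e\|^2=\sum_j\sigma_j^2|\zeta_j|^2$, expanding (14) gives

$$\big|W^+-W+t(\|x-x^*\|^2-\|y-y^*\|^2)\big|\le t(2+\|A_T\|^2)D\|e\|.$$

Summation by parts gives

$$\Big|\sum\frac{W^+-W}{D^2}\Big|\le\frac1\sigma+\frac1{2\sigma}\log\frac{D_0^2}{D_k^2}\lesssim\sigma\tau.$$

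By (18) and Cauchy–Schwarz, $\sum t\|e\|/D\lesssim\sigma\tau$. As $\sigma(2+\|A_T\|^2)=o(1)$, we obtain

$$\sum t\|x-x^*\|^2/D^2\ge0.4\,\tau.$$

The iterations with $\|x-x^*\|^2\ge D^2/5$ thus take time at least $\tau/5$. By (18), those among them with $\|e\|^2\le C\sigma^2D^2$ take time at least $\tau/10$ if $C$ is large. At each of these,

$$\|Me\|^2\ge\|A^Tz\|^2\ge n\|z\|^2\ge n\sigma^2\|x-x^*\|^2\gtrsim n\|e\|^2.$$

Their steps are $O(1/n)$, which proves (17).

Choose $u^0\in U$ with $\zeta_1^0=n^{-3}$ and all other $\zeta_j^0=0$. For $\varepsilon\le n^{-4}$, (16) shows that $D_k\le\varepsilon$ requires $\beta\sigma^2\tau_k\ge\frac18\log(1/\varepsilon)$. The bounds on $\tau_k$ and Theorem 3 iii) prove ii).

**Step 6. The origin.** By (16) and (17), it suffices to show that the run enters $U$ with $\zeta_1\ne0$.

For all rules but the prime rule, entry follows from i) and Step 3. For the prime rule we may assume $\gamma>1$. Near $u^*$, the set $J$ of positive flows off $T$ can only shrink. Suppose it stabilizes at a nonempty set. Then $G\to\|s_J^*\|^2$ and $\varphi\ge(1-o(1))s_J^{*T}x_J$ as $k\to\infty$. A late step would decrease $s_J^{*T}x_J$ by at least $\gamma-o(1)$ times its value, which is impossible.

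Record the first entry index, the coordinates set to zero by each projection, and those omitted from each $g_B$. There are countably many such records. With a record prescribed, the iteration formulas define the entry point as a rational function of $\gamma$.

At $\gamma=0$, all these formal iterates are zero, and no denominator vanishes. Indeed, for the Rayleigh rule the $y$-part of $e$ is $-b$. For the prime rule the $y$-part of $g$ is $A\tilde x-b$, and the formal predictor has $\tilde x\le0$.

The real part of $\zeta_1$ at entry is therefore a rational function with value $-v_1^Tx_T^*$ at zero. Choose $v_1$ as a function of $T$. Then this value is almost surely nonzero, since the tree flows have a density on their simplex. Each record thus excludes only finitely many values of $\gamma$. This proves iii). ∎

## 6. An Extension: Restarted Methods

Restarts accelerate constant-step methods [3], so we also compare the prime rule with them. The PDHG map $Q(x,y)=(x^+,y^+)$ is

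$$x^+=(x-\lambda_1(c-A^Ty))_+,\qquad y^+=y-\lambda_2(A(2x^+-x)-b).$$

Assume $\lambda_1,\lambda_2>0$ and $\lambda_1\lambda_2\|A\|^2\le\theta$, for a fixed $\theta<1$. Then $Q$ is a proximal point map [14]. Thus $R=2Q-I$ is nonexpansive in the norm

$$\|u\|_P^2=\|x\|^2/\lambda_1+\|y\|^2/\lambda_2+2y^TAx.$$

This quantity is within constant factors of $\|x\|^2/\lambda_1+\|y\|^2/\lambda_2$.

A *PDHG sequence* is one in which each $u^{k+1}$ is a convex combination of the points $u^j$ and $R(u^j)$, $j\le k$. This includes averaging, Halpern iteration [20], reflection, and arbitrary restart rules.

**Theorem 5.** *With high probability there are two points of $\mathcal B$ with the following property. For any constant steps $\lambda_1,\lambda_2$ as above, one of the two points is such that every PDHG sequence starting there needs $\succeq n^{13/8}$ iterations to come within $1/n$ of $u^*$.*

The prime rule reaches this accuracy in $\preceq n^{3/2}$ iterations from every point of $\mathcal B$.

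*Proof.* We use points of small displacement that are far from the solution (compare [17]). Nonexpansiveness and induction give

$$\|u^k-u^0\|_P\le2k\|Q(u^0)-u^0\|_P. \tag{19}$$

For the first point, choose a column with $b_j\le\ell/n$. Starting from $u^*$, remove all flow into it, lower $y_j$ by $\|u^*\|/2$, and project $y$ onto the range of $A$. The result lies in $\mathcal B$, is dual feasible and complementary, and has $\|z\|\le2\ell/n$. Its displacement is $(0,-\lambda_2z)$. By (19), $\|y^k-y^0\|\lesssim k\lambda_2\ell/n$. So the required number of iterations is $\succeq n^{3/2}/\lambda_2$.

For the second point, keep $y^*$ and use the cycle from Theorem 3 v). Send around it the smaller of $n^{-1/2}$ and its least tree flow. This gives a feasible point of $\mathcal B$ with $\|x^0-x^*\|\succeq n^{-1/4}$. The map $Q$ changes one flow by some $\eta\le\lambda_1\ell/n$, and changes $y$ by $O(\lambda_2\eta)$. The displacement has $P$-norm $O(\sqrt{\lambda_1}\,\ell/n)$. By (19), $\|x^k-x^0\|\lesssim k\lambda_1\ell/n$. So the required number of iterations is $\succeq n^{3/4}/\lambda_1$.

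Since $\lambda_1\lambda_2\le1/(2n)$, the product of the two bounds is $\succeq n^{13/4}$. ∎

## 7. Conclusion

The exponents in Theorem 4 have two sources. The optimal tree has spectral gap about $n^{-3/2}$, and all four rules pay for it. The full matrix has $\|A\|^2=2n$, and only the prime rule avoids paying for that as well.

Our model differs from the experiments in [12] in the distribution of the margins and in the units of cost, so it does not predict those tables. The lower bound from the origin is asymptotic in $\varepsilon$, and Theorem 5 does not cover adaptive steps or adaptive primal weights. It remains open whether the same exponents hold for other distributions of the margins.
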